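# The Minimax Curation Game: What Survives on a Galton–Watson Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players alternately maximize and minimize on a Galton–Watson tree with uniform leaf values. The limiting value is governed by the fixed points of $f(x)=1-G(1-G(x))$, where $G$ is the offspring generating function. Martin and Stasiński asked whether $f$ can have arbitrarily many fixed points, whether it can have infinitely many without being the identity, and which offspring tails are possible when it is the identity. We settle all three questions by treating the recursion as a loop between two curators with separate pools. Every odd number $N\ge3$ of fixed points occurs with at most $O(N)$ children per vertex. Infinitely many can occur with $f\ne\mathrm{id}$, but never if single children are possible or the offspring law has a finite moment of order $1/2$. A nonempty set $S\subset(3/4,1)$ is the set of atoms of some limiting value in that interval exactly when $\sum_{z\in S}(1-z)<\infty$. Finally, a nontrivial law with $f=\mathrm{id}$ has either an exponential tail or a tail asymptotic to $ck^{-1/n}$ for an integer $n\ge2$.

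## 1 Introduction

Random game trees are a standard model for adversarial search. On a regular tree with independent uniform leaf values, the value of the game converges to a constant (Pearl 1980). Martin and Stasiński (2020) found that random branching changes this picture. On a Galton–Watson tree the limit may have several atoms, and for some offspring laws the value is uniform at every even depth.

Their theorem reads the limit from the fixed points of one map $f$, but leaves open which sets of fixed points occur. The difficulty is that a single generating function, whose coefficients must be nonnegative, enters $f$ twice. A change made for the maximizer also changes the minimizer.

We approach this through the alignment game of Falahati et al. (2025). There an **Owner** and a **Public** take turns selecting from their own pools of samples, and the Owner can dictate an outcome that the Public only refines. With opposed preferences and random pool sizes, this loop is the minimax recursion. We ask: *which values can survive when two opposed curators select from each other's output forever?*

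Separating the curators exposes an asymmetry. Near the Owner's favorite value, the Owner acts through its large pools, while the Public acts essentially through its small ones. Changing the probabilities of pools of size at least $m$ therefore affects the Public exponentially less than the Owner. This lets the Owner place fixed points at prescribed locations, and a contraction argument then makes the two pool laws equal again.

We contribute (i) a classification of the tails for which the curators cancel; (ii) laws with any admissible finite number of fixed points, or a prescribed infinite set of them; and (iii) an impossibility theorem showing that the infinite construction is sharp.

## 2 Related Work

Ali Khan, Devroye, and Neininger (2005) found the fluctuations around Pearl's constant. The closest work to ours is Martin and Stasiński (2020), whose questions we list in Section 3.4. They give numerical examples with a few fixed points and several families with $f=\mathrm{id}$. They explain one of these examples using the random AND/OR tree of Pemantle and Ward (2006). We know of no later solution to their questions. Holroyd and Martin (2021) study related maps for trees with leaves. Papadimitriou, Petti, and Vempala (2016) obtain staircase limits by mixing general AND/OR formulas, a freedom that a single offspring law does not offer.

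Ferbach et al. (2024) analyzed recursive curation with one reward, and Falahati et al. (2025) introduced the sequential version with two. Arieli and Babichenko (2016) study alternating selection with two payoffs on binary trees. From Falahati et al. we take the separation of the curators and the idea of unequal influence. We use none of their theorems.

Our analytic tools are classical: Pringsheim's positivity argument, Blaschke products smoothed by a power of $1-x$, and Cousin's splitting of a Cauchy integral.

## 3 Problem Definition

### 3.1 Model Components

A *pool law* is a probability distribution on $\{1,2,\dots\}$, identified with its generating function. The Owner's pool size $K$ has law $G_O$, and the Public's pool size $M$ has law $G_P$. We write $p_k=\Pr(M=k)$ and $n=\min\{k:p_k>0\}$.

> **Minimax Curation Loop.** Start from the uniform distribution on $[0,1]$ and repeat:
>
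> 1. **Owner curation.** Replace the current law by that of the largest of $K$ samples.
> 2. **Public curation.** Replace the result by the law of the smallest of $M$ samples.

This is Bradley–Terry curation with rewards $\beta x$ and $-\beta x$ in the limit $\beta\to\infty$. After $t$ rounds, the distribution function is the $t$-th iterate of
$$f(x)=1-G_P(1-G_O(x)).$$

**Definition 1.** The *dual* of a pool law $G$ is the function $G^*(x)=1-G^{-1}(1-x)$ on $[0,1]$.

Since $f=(G_P^*)^{-1}\circ G_O$, we have
$$\operatorname{sign}(f(x)-x)=\operatorname{sign}\big(G_O(x)-G_P^*(x)\big).\tag{1}$$

### 3.2 Curation Regimes

If $U$ is uniform, then $f^{-t}(U)$ has the law reached after $t$ rounds. It converges monotonically to a random variable $W$.

If $f\neq\mathrm{id}$, its fixed points in $(0,1)$ are isolated, by analyticity. Each gap between consecutive fixed points gives its length, as mass of $W$, to its left endpoint if $f>\mathrm{id}$ on the gap, and to its right endpoint otherwise. This is Theorem 1.2 of Martin and Stasiński.

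**Definition 2.** The loop is *neutral* if $f=\mathrm{id}$. Otherwise it undergoes *finite* or *infinite collapse*, according to the number of fixed points of $f$ in $[0,1]$.

### 3.3 Assumptions

Samples and pool sizes are independent. Except in Theorem 5, we take $G_O=G_P=G$. Then $t$ rounds give the minimax value of a Galton–Watson tree of depth $2t$.

In this case $f=R\circ R$, where $R=1-G$. The decreasing map $R$ has one fixed point $q$. The other fixed points of $f$ form pairs $\{z,R(z)\}$, one of which is $\{0,1\}$. A finite number of fixed points is therefore odd and at least three.

### 3.4 Core Questions

Martin and Stasiński (Section 2.2 of the arXiv version) list three neutral families: the geometric laws, and
$$\big(1-(1-x)^{1/n}\big)^n,\qquad 1-(1-x^n)^{1/n}.\tag{2}$$
They ask the following.

- **Q1.** Is there a nice description of all neutral laws?
- **Q2.** Are the geometric laws the only neutral laws with finite mean? Which types of tail decay are possible?
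- **Q3.** Do these examples have direct probabilistic explanations?
- **Q4.** Can $f$ have arbitrarily many fixed points?
- **Q5.** Can $f\ne\mathrm{id}$ have infinitely many?

Section 4 settles Q2, Q4 and Q5. Section 5 answers Q3 for the three families. We obtain only partial information on Q1.

## 4 Theoretical Results

We take the regimes in turn. All proofs are in the Appendix.

### 4.1 Neutral Curation: The Tail Trichotomy

**Theorem 1.** *Every neutral law satisfies exactly one of the following.*

1. *$M=1$ almost surely.*
2. *$n=1$, $\mathbb EM=1/p_1$, and $\limsup_k\Pr(M>k)^{1/k}\in(0,1)$.*
3. *$n\ge2$ and*
$$\Pr(M>k)\sim\frac{(p_nk)^{-1/n}}{\Gamma(1-1/n)}.$$

*Every rate in case 2 and every $n$ in case 3 occurs.*

Exact cancellation thus excludes stretched exponential tails, Poisson tails, and every power tail whose exponent is not the reciprocal of an integer $n\ge2$. Within the exponential case there is considerable freedom.

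**Theorem 2.** *For every $d$, every vector sufficiently close to $(2^{-1},\dots,2^{-d})$ equals $(p_1,\dots,p_d)$ for some neutral law with $2^{-k-1}\le p_k\le2^{-k+1}$ for all $k\ge1$.*

One nongeometric example of finite mean is already implicit in Martin and Stasiński's text: their involution $R(x)=(\sqrt{9-4x-4x^2}-1)/2$ has mean $3$. Theorem 2 shows that the class is infinite-dimensional. In particular, its members satisfy no common nontrivial polynomial equation in finitely many $p_k$.

### 4.2 Finite Collapse: Any Number of Survivors

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every odd $N\ge3$, some pool law supported on $\{1,\dots,CN\}$ gives exactly $N$ fixed points of $f$ and exactly $(N-1)/2$ atoms of $W$.*

This answers Q4 with bounded branching. The parity restriction of Section 3.3 is the only restriction on the count.

### 4.3 Infinite Collapse: Prescribing the Survivors

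**Theorem 4.** *Let $n\ge2$ and $\sigma\in\{-1,1\}$. Let $z_1\le z_2\le\cdots$ be a nonempty finite or infinite sequence in $(1-2^{-n},1)$ with $\sum_j(1-z_j)<\infty$. There is a pool law with smallest pool size $n$ and $p_k=O(k^{-1-1/n})$ such that:*

1. *the fixed points of $f$ are exactly $0$, $1$, $q$, the $z_j$ and the $R(z_j)$;*
2. *$R(z_1)<1-2^{-n}$;*
3. *at every non-fixed $x\in(q,1)$, the sign of $f(x)-x$ is $\sigma(-1)^{\#\{j:z_j<x\}}$.*

This answers Q5 affirmatively. By listing each point once or twice, we can also choose the direction of motion in every gap above $q$.

### 4.4 The Impossibility Result

The next theorem shows that the restriction $n\ge2$, the heavy tail and the summability condition are all necessary. It allows different laws for the two curators.

**Theorem 5.** *Let $G_O,G_P$ be any pool laws, and suppose the fixed points of $f$ accumulate at $1$.*

1. *If $n=1$, then $f=\mathrm{id}$ and $G_O$ has radius of convergence greater than $1$.*
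2. *If $n\ge2$, then $\mathbb EK^{1/n}=\infty$.*
3. *If $f\ne\mathrm{id}$, then $\sum(1-z)<\infty$, where $z$ runs over the fixed points in $[1/2,1]$.*

With equal laws, an infinite set of fixed points must accumulate at $1$. Infinite collapse is therefore impossible when $p_1>0$ or $\mathbb EM^{1/2}<\infty$. The exponent in part 2 is optimal, because the laws of Theorem 4 have all moments of order below $1/n$.

**Corollary 6 (What Survives).**

1. *A nonempty set $S\subset(3/4,1)$ is the set of atoms of $W$ in that interval, for some offspring law, if and only if $\sum_{z\in S}(1-z)<\infty$.*
2. *For every offspring law, $W$ is either uniform or discrete with finite Shannon entropy.*

For example, the points $1-1/j^2$ with $j\ge3$ can all be atoms of one limit. The points $1-1/j$ with $j\ge5$ cannot.

## 5 Neutral Curation as Cancellation

Separating the curators also answers Q3. Write $\mathrm{Max}_K$ and $\mathrm{Min}_K$ for the two operations on laws. They commute with monotone increasing changes of variable, so an identity between them need only be checked on one continuous law.

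**Geometric pools.** Let $\Pr(K=k)=p(1-p)^{k-1}$, and suppose a sample is at most $x$ with probability $F$. Inspect the pool one sample at a time. With probability $1-F$, the sample shows that the maximum exceeds $x$. With probability $pF$, it is the last sample and shows the opposite. Otherwise the experiment restarts.

Thus $\mathrm{Max}_K$ multiplies the odds of being at most $x$ by $p$. By reflection, $\mathrm{Min}_K$ divides them by $p$, and the two cancel. This odds transformation is that of Marshall and Olkin (1997).

**Record pools.** Draw independent exponentials $X_1,X_2,\dots$ of rate $\lambda$, and mark each record independently with probability $1/n$. Let $S$ be the index of the first marked record. Record indicators are independent with probabilities $1/k$. Hence $S$ has the Sibuya law, with generating function $1-(1-x)^{1/n}$. The connection of this law with records and random extremes is known; see Kozubowski and Podgórski (2018).

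The event $S=k$ depends only on the marks and the relative ranks of $X_1,\dots,X_k$, so it is independent of their maximum. Therefore $X_S$ has the law produced by $\mathrm{Max}_S$. Record values form a Poisson process of rate $\lambda$, so $X_S$ is exponential of rate $\lambda/n$.

Since $\mathrm{Min}_n$ multiplies the rate by $n$, it is inverse to $\mathrm{Max}_S$. By reflection, $\mathrm{Max}_n$ is inverse to $\mathrm{Min}_S$. The laws in (2) are those of a sum of $n$ independent copies of $S$ and of $nS$. One round is, respectively,
$$\mathrm{Min}_n\,\mathrm{Min}_S\,\mathrm{Max}_n\,\mathrm{Max}_S
\qquad\text{or}\qquad
\mathrm{Min}_S\,\mathrm{Min}_n\,\mathrm{Max}_S\,\mathrm{Max}_n.$$
In each case the inner pair cancels, and then the outer pair does.

## 6 Conclusion

Opposed curators with a common pool law either cancel exactly or leave a limit of finite entropy. That limit can have any finite number of atoms. It can also have infinitely many, and their possible locations near $1$ are characterized by one summability condition.

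**Implications for random games.** Infinite collapse requires both very heavy-tailed branching and the absence of forced moves. Any positive probability of a forced move rules it out, however heavy the tail.

**Limitations and Future Work.** We do not parametrize all neutral laws, so Q1 remains open. For pools of size at most $d$, the largest finite number of fixed points is at least linear in $d$ by Theorem 3, and at most $d^2$ by degree. We do not determine its order. Our results concern exact selection, and noisy Bradley–Terry selection would need a different analysis.

## References

- Ali Khan, T.; Devroye, L.; and Neininger, R. 2005. A limit law for the root value of minimax trees. *Electronic Communications in Probability* 10.
- Arieli, I.; and Babichenko, Y. 2016. Random extensive form games. *Journal of Economic Theory* 166. arXiv:1509.02337.
- Falahati, A.; Mohammadi Amiri, M.; Larson, K.; and Golab, L. 2025. The alignment game: A theory of long-horizon alignment through recursive curation. arXiv:2511.12804.
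- Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed.
- Ferbach, D.; Bertrand, Q.; Bose, A. J.; and Gidel, G. 2024. Self-consuming generative models with curated data provably optimize human preferences. *NeurIPS*.
- Holroyd, A. E.; and Martin, J. B. 2021. Galton–Watson games. *Random Structures & Algorithms* 59. arXiv:1904.04150.
- Kozubowski, T. J.; and Podgórski, K. 2018. A generalized Sibuya distribution. *Annals of the Institute of Statistical Mathematics* 70.
- Marshall, A. W.; and Olkin, I. 1997. A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. *Biometrika* 84.
- Martin, J. B.; and Stasiński, R. 2020. Minimax functions on Galton–Watson trees. *Combinatorics, Probability and Computing* 29. arXiv:1806.07838.
- Papadimitriou, C.; Petti, S.; and Vempala, S. 2016. Cortical computation via iterative constructions. *COLT*.
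- Pearl, J. 1980. Asymptotic properties of minimax trees and game-searching procedures. *Artificial Intelligence* 14.
- Pemantle, R.; and Ward, M. D. 2006. Exploring the average values of Boolean functions via asymptotics and experimentation. *ANALCO*.
- Rudin, W. 1987. *Real and Complex Analysis*, 3rd ed.

## Appendix: Proofs

Let $\mathbb D$ be the open unit disc. We use two standard results.

- **Blaschke condition** (Rudin, Theorem 15.23). The zeros $w_j$ of a bounded holomorphic function on $\mathbb D$ that is not identically zero satisfy $\sum(1-|w_j|)<\infty$.
- **Tauberian theorem** (Feller, XIII.5, Theorem 5). If $a_k\ge0$ is monotone and $\sum a_kx^k\sim c(1-x)^{-\gamma}$ as $x\uparrow1$, with $c,\gamma>0$, then $a_k\sim ck^{\gamma-1}/\Gamma(\gamma)$.

### A.1 Proof of Theorem 5

Near $0$, write $G_P=g^n$ with $g$ holomorphic, $g(0)=0$ and $g'(0)=p_n^{1/n}$. Let $\psi$ be the local inverse of $g$. For $x<1$ close to $1$,
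$$G_P^*(x)=1-\psi\big((1-x)^{1/n}\big),\qquad \psi(0)=0,\quad\psi'(0)=p_n^{-1/n}.\tag{3}$$
By (1), the fixed points of $f$ are the zeros of $G_O-G_P^*$. This function is real analytic on $(0,1)$.

*Part 1.* If $n=1$, then $G_P^*$ extends to a bounded holomorphic function on a disc of some small radius $4\delta$ about $1$. Cauchy's estimate gives
$$|(G_P^*)^{(k)}(x)|\le Ck!\,(3\delta)^{-k}\qquad(1-\delta\le x\le1).$$
Suppose $G_O$ has radius of convergence $1$. Its coefficients are nonnegative, so
$$\sum_k\frac{G_O^{(k)}(1-\delta)}{k!}(2\delta)^k=\mathbb E(1+\delta)^K=\infty.$$
Hence $G_O^{(k)}(1-\delta)>Ck!(3\delta)^{-k}$ for some $k$. Since $G_O^{(k)}$ is nondecreasing, $(G_O-G_P^*)^{(k)}>0$ throughout $[1-\delta,1)$. Rolle's theorem then allows at most $k$ zeros of $G_O-G_P^*$ there, a contradiction.

The radius therefore exceeds $1$. Now $G_O-G_P^*$ is analytic at $1$ and its zeros accumulate there, so it vanishes identically.

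*Part 2.* We have $1-x^K\le\min\{1,K(1-x)\}\le(K(1-x))^{1/n}$. If $n\ge2$ and $\mathbb EK^{1/n}<\infty$, dominated convergence gives
$$\frac{1-G_O(x)}{(1-x)^{1/n}}\longrightarrow0\qquad(x\uparrow1).$$
By (3), this ratio tends to $p_n^{-1/n}$ along the fixed points, a contradiction.

*Part 3.* By (3), $G_O-G_P^*$ is bounded and holomorphic on the disc with center $1-\delta$ and radius $\delta$, for small $\delta$. It is not identically zero. The Blaschke condition for this disc gives $\sum(1-z)<\infty$ over its zeros in $(1-\delta,1)$. There are only finitely many zeros in $[1/2,1-\delta]$. ∎

### A.2 Proof of Theorem 1

Neutrality means $G=G^*$.

If $n=1$, then (3) gives $\mathbb EM=1/p_1$, and Theorem 5 gives a radius of convergence $\rho>1$. If $\rho=\infty$, then $R\circ R=\mathrm{id}$ on $\mathbb C$. An injective entire function is affine, so $G(x)=x$. Otherwise $\limsup_k\Pr(M>k)^{1/k}=1/\rho\in(0,1)$.

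If $n\ge2$, then (3) gives
$$\sum_{k\ge0}\Pr(M>k)x^k=\frac{1-G(x)}{1-x}\sim p_n^{-1/n}(1-x)^{-(1-1/n)},$$
and the Tauberian theorem applies. The geometric laws and the laws (2) realize all rates and all $n$. ∎

### A.3 Proof of Theorem 2

For $c\in\mathbb R^d$, put
$$\varphi_c(w)=\sum_{j=1}^dc_j\big(w-\tfrac15\big)^j,\qquad
w(x,\lambda)=\frac{2-x}{(2-x)^2+2(2-x)+\lambda}.$$
At $\lambda=2$, the denominator vanishes only at $x=3\pm i$. So for some $\delta\in(0,1/3]$, the function $w$ is holomorphic near $\{|x|\le3,\ |\lambda-2|\le\delta\}$.

For small $c$, the map $\lambda\mapsto2+\varphi_c(w(x,\lambda))$ is a contraction of $|\lambda-2|\le\delta$, uniformly in $|x|\le3$. Its unique fixed point $\lambda(x)$ is analytic in $(x,c)$ and real for real $x$. Since $w(0,2)=w(1,2)=1/5$, we have $\lambda(0)=\lambda(1)=2$. Define
$$G(x)=\frac{\lambda(x)}{2-x}-1=\frac{x}{2-x}+\frac{\lambda(x)-2}{2-x}.$$
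Then $G(0)=0$ and $G(1)=1$. The $j$-th Taylor coefficient of $\lambda-2$ has modulus at most $\delta3^{-j}$. For $k\ge1$ it follows that
$$|p_k-2^{-k}|\le\sum_{j\le k}\delta3^{-j}2^{j-k-1}\le2^{-k-1}.$$
Thus $G$ is a pool law with the stated bounds.

Let $x\in[0,1]$ and $y=R(x)$. Then $(2-x)(2-y)=\lambda(x)$, and so
$$w(x,\lambda(x))=\frac1{6-x-y}=w(y,\lambda(x)).$$
Uniqueness gives $\lambda(y)=\lambda(x)$, hence $R(y)=x$. The law is neutral.

Finally, at $c=0$ we have $\partial G/\partial c_j=(w(x,2)-1/5)^j/(2-x)$. This vanishes to order exactly $j$ at $0$, because $\partial_xw(0,2)=1/50$. The Jacobian of $c\mapsto(p_1,\dots,p_d)$ is therefore triangular and invertible. The inverse function theorem completes the proof. ∎

### A.4 Proof of Theorem 3

Here $C$ denotes absolute constants. Write $N=2r+1$. Start from $G_0(x)=x/(2-x)$ and $R_0=1-G_0$, and use the coordinate
$$t=(2-x)/\sqrt2\in I=[2^{-1/2},2^{1/2}].$$
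In this coordinate $R_0$ is $t\mapsto1/t$, and $G_0'(x)=t^{-2}$. With $t_j=2^{j/(2r)}$, set
$$\Lambda(t)=\pm(t-t^{-1})\prod_{j=1}^r(t-t_j)(t^{-1}-t_j),\qquad \phi(x)=t\Lambda(t).$$
The zeros of $\Lambda$ in $I$ are the $N$ points $t_j$ with $|j|\le r$. They are simple and include both endpoints. Choose the sign so that $\phi'(0)<0$.

These zeros are at least $1/(CN)$ apart. For $t\in I$, the product of its distances to all zeros except the nearest one, $t_*$, is at least $\prod_{i<N}i/(2CN)$, which is $e^{-O(N)}$. Thus $\phi=(t-t_*)\phi_1$, where $|\phi_1|\ge e^{-CN}$ and $|\phi_1'|\le e^{CN}$ at that point. Either $|t-t_*|\ge e^{-O(N)}$, or the term containing $\phi_1$ dominates $\phi'$. Consequently
$$|\phi|+|\phi'|\ge e^{-CN}\quad\text{on }[0,1].\tag{4}$$

Since $\Lambda(1/t)=-\Lambda(t)$, there is a polynomial $P$ of degree $r+1$ with $P(t)-P(1/t)=\Lambda(t)$. Choose its constant term so that $P(\sqrt2)=0$. Then $P(1/\sqrt2)=0$ too.

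The function $E(x)=P(t)/t$ vanishes at $0$ and $1$. It is a polynomial of degree $r$ plus a multiple of $1/(2-x)$, and its $k$-th Taylor coefficient has modulus at most $e^{CN}2^{-k}$. For $\varepsilon\le e^{-CN}$, the function $G_0+\varepsilon E$ is therefore a pool law with $p_k\le2^{1-k}$. The first-order change in $f$ is
$$G_0'(R_0(x))E(x)-E(R_0(x))=tP(t)-tP(1/t)=\phi(x).$$

Now replace the pool size $M$ by $\min(M,d)$. This changes the generating function by $O(d2^{-d})$ in $C^1[0,1]$, and second derivatives remain bounded. By Taylor's theorem, the resulting map satisfies
$$\|f-\mathrm{id}-\varepsilon\phi\|_{C^1[0,1]}\le\varepsilon^2e^{CN}+Cd2^{-d}.$$

Take $\varepsilon=e^{-C_1N}$ and then $d=C_2N$, with $C_1,C_2$ large. By (4), every function on the segment from $\varepsilon\phi$ to $f-\mathrm{id}$ has only simple zeros. Each vanishes at $0$ and $1$. The number of zeros and the sign of the derivative at $0$ are thus constant along the segment.

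So $f$ has exactly $N$ fixed points. They are alternately attracting and repelling, starting with an attracting one. The $(N-1)/2$ repelling points are the atoms of $W$. ∎

### A.5 Proof of Theorem 4

We perturb a neutral law. Given the Public's perturbation, we construct an Owner's perturbation that produces the required fixed points. We then find a perturbation that is its own response.

**Step 0: Setting.** Using the principal root, put
$$s(x)=(1-x)^{1/n},\qquad G_0(x)=(1-s(x))^n,\qquad\omega(\tau)=1-(1-\tau)^n.$$
Then $G_0(\omega(\tau))=\tau^n$ on $[0,1]$. The coefficients of $1-s(x)$ are positive and of order $k^{-1-1/n}$ for $k\ge1$. The same holds for $G_0$ when $k\ge n$. Indeed, in the $n$-fold convolution, taking all but one summand equal to $1$ gives the lower bound. The upper bound holds because some summand is at least $k/n$.

Fix $x_0\in(1-2^{-n},z_1)$ and put $s_0=s(x_0)<1/2$. Since $\omega(s_0)<1-2^{-n}<x_0$, we can fix $a,b$ with
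$$\omega(s_0)<a<b<x_0.$$
Let $V_r$ be the open complex $r$-neighborhood of $[0,s_0]$. Fix $r<1/2$ with $|\omega|\le a$ on $V_{3r}$. Define the rectangles
$$Q_j=\{x:\ x_0-j\eta\le\operatorname{Re}x\le1,\ |\operatorname{Im}x|\le j\eta\},\qquad j=1,2,3.$$
Take $\eta$ so small that $|x|\ge b$ on $Q_3$ and $s(Q_3)\subset V_{r/2}$. Let $\Sigma$ be the closure of $Q_3\setminus Q_1$. This U-shaped region avoids the ray $[x_0,\infty)$.

Set
$$\Pi(x)=(1-x)^4\prod_j\beta_j(x),\qquad\beta_j(x)=\frac{z_j-x}{1-z_jx}.$$
We have $1-\beta_j(x)=(1-z_j)(1+x)/(1-z_jx)$. So the product converges locally uniformly off $[1,\infty)$, and its zeros there are exactly the $z_j$.

On $\mathbb D$ we have $|\beta_j|\le1$ and $|1-z_jx|\ge|1-x|/2$. Summability of $1-z_j$ then gives
$$\sum_j|\beta_j'|=O(|1-x|^{-2}),\qquad\sum_j|\beta_j''|=O(|1-x|^{-3}).$$
Hence $\Pi,\Pi',\Pi''$ are bounded on $\mathbb D$, and $\Pi(x)\to0$ as $x\to1$ in $\mathbb D$.

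Let $m\ge3n$ be a large integer, and put $\Pi_m(x)=x^m\Pi(x)$. From now on, constants $C$ may depend on the preceding choices, but not on $m$ or on the quantities $E,\tilde E,\varepsilon$ below.

Let $\mathcal E$ be the Banach space of real power series $E=\sum_{k\ge m}e_kx^k$ with $\|E\|=\sup_{\mathbb D}|E''|<\infty$. Then
$$|e_k|\le\frac{\|E\|}{k(k-1)},\qquad|E(x)|\le\|E\||x|^m\ \ (|x|\le1),\qquad\|\Pi_m\|\le Cm^2.\tag{5}$$

**Step 1: The Public's influence is small.** Let $\|E\|,\|\tilde E\|\le1$. On $V_{3r}$, define
$$\theta_E(\tau)=\frac{E(\omega(\tau))}{\tau^n},\qquad\Delta_E(\tau)=\tau\big((1+\theta_E(\tau))^{1/n}-1\big).$$
By (5) and $|\omega(\tau)|\le\min(a,C|\tau|)$, the function $\theta_E$ is holomorphic with $|\theta_E|\le Ca^m\|E\|$. It is linear in $E$. For large $m$, therefore, $\Delta_E$ is well defined, vanishes to order at least $m-n+1$ at $0$, and satisfies
$$\sup_{V_{3r}}|\Delta_E-\Delta_{\tilde E}|\le Ca^m\|E-\tilde E\|.$$

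For large $m$, we also have $|\Delta_E|\le r$ and $|\Delta_E'|\le1/2$ on $V_{2r}$. For $s\in V_r$, the contraction principle gives a unique solution $\tau_E(s)$ of
$$\tau+\Delta_E(\tau)=s,\qquad|\tau-s|\le r.$$
This solution is holomorphic in $s$, real for real $s$, and zero at $0$. Moreover, $|\tau_E-\tau_{\tilde E}|\le2\sup|\Delta_E-\Delta_{\tilde E}|$. Put
$$H_E(s)=(1-\tau_E(s))^n-(1-s)^n,\qquad h_E(x)=H_E(s(x)).$$

Since $\tau_E(s)-s=-\Delta_E(\tau_E(s))$, the function $H_E$ vanishes to order at least $2n$ at $0$. So $H_E-H_{\tilde E}=s^{2n}J(s)$ with $J$ holomorphic. The maximum principle and Cauchy's estimate bound $J,J',J''$ on $V_{r/2}$ by $Ca^m\|E-\tilde E\|$.

Now $h_E-h_{\tilde E}=(1-x)^2J(s(x))$ and $s'=-s/(n(1-x))$. It follows that
$$\sup_{Q_3\setminus\{1\}}\big|(h_E-h_{\tilde E})^{(j)}\big|\le Ca^m\|E-\tilde E\|\qquad(j=0,1,2).\tag{6}$$
Also $h_0=0$, and $h_E(x)\to0$ as $x\to1$.

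Suppose $G=G_0+E$ is a pool law and $x\in[x_0,1)$. Then $\tau=\tau_E(s(x))$ satisfies $\tau(1+\theta_E(\tau))^{1/n}=s(x)>0$ and $\tau\le s_0+r<1$. So $\tau\in(0,1)$, and
$$G(\omega(\tau))=\tau^n(1+\theta_E(\tau))=1-x.$$
Therefore
$$G^*(x)=(1-\tau)^n=G_0(x)+h_E(x)\qquad(x_0\le x<1).\tag{7}$$

**Step 2: The Owner's response.** The function $h_E/\Pi_m$ is holomorphic near $\Sigma$, and $|\Pi_m|\ge b^m/C$ on $\Sigma$.

Split the positively oriented boundary of $\Sigma$ into two parts. The part $\gamma_1$ consists of the top, left and bottom sides of $Q_1$. The part $\gamma_2$ consists of the corresponding sides of $Q_3$ and the two segments $\operatorname{Re}x=1$, $\eta\le|\operatorname{Im}x|\le3\eta$. Define
$$u_j(x)=\frac1{2\pi i}\int_{\gamma_j}\frac{h_E(\zeta)}{\Pi_m(\zeta)}\frac{d\zeta}{\zeta-x}\qquad(j=1,2).$$
Cauchy's formula gives $u_1+u_2=h_E/\Pi_m$ in the interior of $\Sigma$. Hence the two expressions
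$$L_E=\begin{cases}\Pi_mu_1&\text{on }\mathbb D\setminus Q_1,\\ h_E-\Pi_mu_2&\text{on }\mathbb D\cap\operatorname{int}Q_3\end{cases}$$
agree on the overlap and define a holomorphic function on $\mathbb D$. It has real coefficients, by conjugation symmetry, and vanishes to order at least $m$ at $0$.

The set $\mathbb D\setminus Q_2$ has positive distance from $\gamma_1$. The set $\mathbb D\cap Q_2$ has positive distance from $\gamma_2$, because the two segments on $\operatorname{Re}x=1$ avoid $\overline{\mathbb D}$. On these respective sets, (6) gives
$$|u_j|+|u_j'|+|u_j''|\le C(a/b)^m\|E\|.\tag{8}$$
The same estimate holds for differences, with $\|E-\tilde E\|$ on the right. Thus $L_E\in\mathcal E$, $L_0=0$, $L_E(1)=0$, and
$$\|L_E-L_{\tilde E}\|\le Cm^2(a/b)^m\|E-\tilde E\|.\tag{9}$$

**Step 3: Making the laws equal.** Fix $m$ so large that the factor in (9) is at most $1/2$ and the inequalities of Step 4 hold. None of these requirements involves $\varepsilon$.

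For small $\varepsilon>0$, the map $E\mapsto\sigma\varepsilon\Pi_m+L_E$ is a contraction of the closed unit ball of $\mathcal E$. Its fixed point satisfies
$$E=\sigma\varepsilon\Pi_m+L_E,\qquad\|E\|\le2\varepsilon\|\Pi_m\|\le Cm^2\varepsilon,\qquad E(1)=0.\tag{10}$$
By (5), $|e_k|\le Cm^2\varepsilon k^{-2}$, while the coefficients of $G_0$ have order $k^{-1-1/n}$. For small $\varepsilon$, the function $G=G_0+E$ is therefore a pool law with smallest pool size $n$ and $p_k=O(k^{-1-1/n})$.

As $\varepsilon\to0$, we have $R(x_0)\to\omega(s_0)$. We may thus assume $R(x_0)<1-2^{-n}$. This gives $q<x_0$ and conclusion 2.

**Step 4: Locating every fixed point.** On $[x_0,1)$, equations (7), (8) and (10) give
$$G-G^*=E-h_E=\Pi_m\,(\sigma\varepsilon-u_2),\qquad|u_2|\le Cm^2(a/b)^m\varepsilon\le\varepsilon/2.$$
By (1), the fixed points in this interval are exactly the $z_j$, and $f-\mathrm{id}$ has the sign of $\sigma\Pi$ there.

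On $[0,x_0]$, write $E=\sigma\varepsilon\Pi_m(1+v)$. Then $\sigma\varepsilon v$ equals $u_1$ to the left of $Q_2$, and equals $h_E/\Pi_m-u_2$ on $[x_0-2\eta,x_0]$. By (6), (8) and (10),
$$|v|+|v'|\le Cm^3(a/b)^m\le\tfrac12.$$
Both $\Pi$ and $G_0(x)/x^n$ are positive and smooth on $[0,x_0]$. So $E$ has constant sign on $(0,x_0]$, and
$$\big(\log|E/G_0|\big)'(x)\ge\frac{m-n}{x}-C>0.$$
It follows that
$$D=G^{1/n}-G_0^{1/n}=G_0^{1/n}\big((1+E/G_0)^{1/n}-1\big)$$
has strictly increasing modulus on $(0,x_0]$.

Let $x\in(0,1)$ be fixed by $f$, and put $y=R(x)$. Since $s(y)=G(x)^{1/n}$,
$$D(x)=s(x)+s(y)-1.$$
We also have $x=R(y)$, so $D(x)=D(y)$. If both points are at most $x_0$, this forces $x=y=q$. Otherwise one of them is some $z_j$, and the other is $R(z_j)$.

Conversely, $0$, $1$, $q$ and every $R(z_j)$ are fixed. This proves conclusion 1. There is no fixed point in $(q,z_1)$, so the sign found at $x_0$ extends down to $q$. This proves conclusion 3. ∎

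### A.6 Proof of Corollary 6

*Part 1.* If $W$ has an atom, then $f\ne\mathrm{id}$, and all atoms are fixed points. Necessity follows from Theorem 5.

For sufficiency, list $S$ in increasing order with each point repeated twice. Apply Theorem 4 with $n=2$ and $\sigma=-1$. Every gap above $q$ gives its mass to its right endpoint, so every point of $S$ is an atom.

The map $R$ reverses order and commutes with $f$, so the gap immediately below $q$ gives its mass to its left endpoint. Thus $q$ is not an atom. The remaining fixed points lie outside $(3/4,1)$.

*Part 2.* Only infinite collapse needs an argument. List the fixed points in $(q,1)$ as $z_1<z_2<\cdots$. Summability and monotonicity give $1-z_j=O(1/j)$. Since
$$p_nR(z_j)^n\le G(R(z_j))=1-z_j,$$
we also have $R(z_j)=O(j^{-1/n})$.

Number the gaps consecutively by integers, with gap $0$ adjacent to $q$, and let $T$ be the number of the gap containing $U$. Then $\Pr(|T|>j)=O(j^{-1/n})$, so $\mathbb E\log(1+|T|)<\infty$. Gibbs' inequality, with reference weights proportional to $(1+|j|)^{-2}$, shows that $T$ has finite entropy. Since $W$ is a function of $T$, it has finite entropy too. ∎
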